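# Damped Sinusoids Test the Expected Peak Gain of Uncertain Linear Time-Invariant Systems, with the Optimal Exponent in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uncertain minimax optimal control problems, whose cost is the expectation of a supremum in time, for linear dynamics with random time-independent matrices. The sensitivity of such a cost is governed by the expected peak gain $\Gamma$, the largest root mean square of the peak output over deterministic inputs of unit energy on $[0,\infty)$. Let $K$ be the same quantity when only damped sinusoids on a single input channel are allowed. For $r$ states, $m$ inputs and any distribution of the matrices, we prove that $K^2\le\Gamma^2\le c_\varepsilon m r^{1+\varepsilon}K^2$ for every $\varepsilon>0$. The exponent $1$ cannot be lowered. No stability, normality or separation of eigenvalues is assumed. The proof combines a time-frequency decomposition of impulse responses with the variation norm Carleson theorem. When the discounted impulse responses have uniformly bounded energy, we give a sample size beyond which the sample average problem obeys the same bound with high probability. We then deduce an iteration bound for a descent method.

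**Keywords** Minimax control problems · Uncertain control problems · Energy-to-peak gain · Carleson operator · Sample average approximation

**Mathematics Subject Classification (2020)** 49K35 · 93C05 · 42A20 · 49M37

## 1 Introduction

This paper concerns control problems in which a single control must serve all values of a random parameter $\omega$, and the cost is the expected value of a supremum in time. The dynamics is linear and its matrices do not depend on time. Our aim is to determine how strongly such a cost can react to the control, with no restriction on the horizon.

Aragone, Gianatti, Lotito and Parente [1] proposed an approximation scheme for these problems. It combines the sample averages of [17] with the descent method of [6]. Their analysis starts from a Grönwall estimate, valid scenario by scenario, whose constant has the form $T^{1/2}e^{cT}$ on the horizon $[0,T]$. Later quantitative results for terminal costs, such as the convergence rates of [14] and the limit theorems of [13], also concern a fixed horizon and use estimates for each scenario.

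Such estimates ignore the fact that one input cannot resonate with all scenarios at once. The quantity that takes this into account is the *expected peak gain* $\Gamma$. Its square is the supremum of $\mathbb E\sup_{t\ge0}|z(t,\omega)|^2$ over deterministic inputs of unit energy, where $z$ is the output of the system started at rest. For the undamped oscillator of [1], each scenario has infinite gain, and yet $\Gamma$ is finite.

To compute $\Gamma$ from its definition one must maximize a convex function over an infinite dimensional ball. We show that a search over two real parameters, a frequency and a decay rate, is nearly enough. If $K$ denotes the gain restricted to damped sinusoids on one input channel, then

$$K^2\le \Gamma^2\le c_\varepsilon\, m\, r^{1+\varepsilon}K^2 \tag{1}$$

for every random time-invariant linear system with $r$ states and $m$ inputs. The constant depends only on $\varepsilon>0$, and the ratio $\Gamma^2/K^2$ can be of order $mr$. Behind (1) is a statement about a single signal: every input of finite energy is dominated, for all finite dimensional time-invariant linear systems at once, by one random damped sinusoid (Theorem 6).

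Several classical results are close to (1). For a known system with scalar output, $\Gamma$ is the $H_2$ norm [21], and the worst input is the critical excitation of earthquake engineering [5]. If the supremum in time is taken outside the expectation, one obtains the admissibility problem of infinite dimensional systems theory. For diagonal systems that problem is solved by a resolvent test [8, 20], through Carleson's embedding theorem [3], but the test fails for general systems [12]. The Kreiss matrix theorem, in the sharp form of [18], is another test in one complex parameter with a loss determined by the dimension.

With the supremum inside the expectation, even the case $r=1$ of (1) contains the Carleson–Hunt maximal inequality for Fourier integrals [4, 10]. The general case does not follow by partial fractions, because the modal coefficients are unbounded when poles approach each other. Moreover, for $r\ge2$ the fixed-time gain does not control $\Gamma$ (Proposition 20). To our knowledge, (1) is new even with an unspecified dependence on $r$.

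The deep external ingredient of our proof is the variation norm Carleson theorem of Oberlin, Seeger, Tao, Thiele and Wright [15]. We combine it with a packing lemma and with a decomposition of an impulse response into about $r$ windowed tones. The packing argument is related to the equivalence of sparse and Carleson families [7]. The principle that a rational function of degree $r$ has about $r$ significant wavelet coefficients is familiar from the theory of Hankel operators [16]. Here we need a version that is normalized by peak responses and is uniform as poles approach the imaginary axis. We do not know whether the factor $r^\varepsilon$ can be removed, and we do not compute $c_\varepsilon$.

Section 2 collects notation and the cited results. Section 3 states the problem and the main theorems, and Section 4 contains the main proof. Section 5 treats the sample average approximation and Section 6 a descent method. Section 7 gives examples, including those that show sharpness.

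## 2 Preliminaries

Functions on $[0,\infty)$ are extended by zero, and $*$ denotes convolution. We write $X\lesssim Y$ when $X\le cY$ for an absolute constant $c$. A subscript indicates a parameter on which $c$ may depend.

**Definition 1** A *kernel of order $r$* is an exponential polynomial $k:[0,\infty)\to\mathbb C^n$ whose Laplace transform is $G=P/Q$, where $Q$ is a scalar polynomial and $\deg P<\deg Q\le r$. We take $Q$ of least degree and call its roots the *poles* of $k$. Sums and products over poles include multiplicity. The kernel is *stable* if all its poles have negative real part, or equivalently if $k\in L^2$.

If $A$ is an $r\times r$ matrix and $b$ is a vector, then $Ce^{tA}b$ is a kernel of order $r$.

**Definition 2** For $(\xi,\delta)\in\mathbb H:=\mathbb R\times(0,\infty)$, the *damped sinusoid* of unit energy and the *peak response* of $k$ to it are

$$e_{\xi,\delta}(t)=\sqrt{2\delta}\,e^{(i\xi-\delta)t}\quad(t\ge0),\qquad \Pi_k(\xi,\delta)=\|k*e_{\xi,\delta}\|_\infty .$$

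A *scale* is a number $\delta\in2^{\mathbb Z}$. A *tile* is a pair $(\xi,\delta)$ where $\delta$ is a scale and $\xi\in\delta\mathbb Z$.

For $u\in L^2(\mathbb R)$, a compact interval $I$ and $g\in C^1(I)$, let

$$\operatorname{osc}_u(\xi,I)=\sup_{[s,s']\subset I}\Big|\int_s^{s'}u(t)e^{-i\xi t}dt\Big|,\qquad \|g\|_I=\max_I|g|+\int_I|g'| .$$

Integration by parts gives

$$\Big|\int_I g(t)u(t)e^{-i\xi t}dt\Big|\le\|g\|_I\operatorname{osc}_u(\xi,I). \tag{2}$$

Applying this on subintervals, we get $\operatorname{osc}_u(\xi',I)\le2\operatorname{osc}_u(\xi,I)$ whenever $|\xi-\xi'|\le1/|I|$.

**Theorem 3** [15, Theorem 1.2, with $p=2$] *For $q>2$ and $u\in L^2(\mathbb R)$, let*

$$V_q(\xi)=\sup_{N,\ t_0<\dots<t_N}\Big(\sum_{j=1}^N\Big|\int_{t_{j-1}}^{t_j}u(t)e^{-i\xi t}dt\Big|^q\Big)^{1/q}.$$

*Then $\|V_q\|_2\lesssim_q\|u\|_2$.*

We also use the classical upper bound for separated frequencies [11].

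**Lemma 4** *If the real numbers $\eta_j$ are $\delta$-separated and $v\in L^2(0,2/\delta)$, then $\sum_j|\int v(t)e^{-i\eta_jt}dt|^2\lesssim\delta^{-1}\|v\|_2^2$.*

## 3 The Expected Peak Gain

### 3.1 Uncertain Minimax Optimal Control Problem

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and $T\in(0,\infty]$. Consider

$$\dot y=A(\omega)y+B(\omega)u(t)+b(t,\omega),\qquad y(0)=y_0(\omega),\qquad z_u=C(\omega)y. \tag{3}$$

Given a nonempty closed convex set $\mathcal U$ of square integrable controls, the problem is

$$\min_{u\in\mathcal U}J(u),\qquad J(u)=\mathbb E\sup_{0\le t<T}f(z_u(t,\omega),\omega). \tag{$P$}$$

We use two assumptions. The second is needed only in Section 6.

**(A.1)** The matrices $A,B,C$ have sizes $r\times r$, $r\times m$ and $n\times r$. All data are measurable and may be complex, and $b(\cdot,\omega)$ is locally integrable.

**(A.2)** The data and controls are real, and $T<\infty$. The function $f$ is measurable in $\omega$, and convex in $z$ with an $L_f$-Lipschitz gradient.

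Let $k_\omega(t)=C(\omega)e^{tA(\omega)}B(\omega)$, with columns $k^1_\omega,\dots,k^m_\omega$. Then $z_u-z_v=k_\omega*(u-v)$. Define, with values in $[0,\infty]$,

$$\Gamma^2=\sup_{\|u\|_{L^2(0,\infty)}\le1}\mathbb E\|k_\omega*u\|_\infty^2, \tag{4}$$

$$K^2=\max_{1\le l\le m}\ \sup_{(\xi,\delta)\in\mathbb H}\mathbb E\,\Pi_{k^l_\omega}(\xi,\delta)^2 . \tag{5}$$

The integrands are measurable, since the suprema in time can be taken over rational times.

*Remark 5* For real matrices and real $u_1,u_2$ we have $|k_\omega*(u_1+iu_2)|^2=|k_\omega*u_1|^2+|k_\omega*u_2|^2$. Hence real and complex inputs give the same $\Gamma$. Also, the real or the imaginary part of $e_{\xi,\delta}$, once normalized, has a mean square peak at least as large as that of $e_{\xi,\delta}$.

### 3.2 Main Results

**Theorem 6** *For every scalar $u\in L^2(0,\infty)$ with $\|u\|_2=1$, there is a probability measure $\nu$ on $\mathbb H$ such that*

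$$\|k*u\|_\infty^2\le c_\varepsilon\,r^{1+\varepsilon}\int_{\mathbb H}\Pi_k^2\,d\nu \tag{6}$$

*for all $\varepsilon>0$, all $r\ge1$ and all kernels $k$ of order $r$. The constant $c_\varepsilon$ depends only on $\varepsilon$.*

This theorem is proved in Section 4. We first draw its consequences.

**Theorem 7** *Under (A.1), $K^2\le\Gamma^2\le c_\varepsilon mr^{1+\varepsilon}K^2$ for every $\varepsilon>0$.*

*Proof* The first inequality holds because $\|e_{\xi,\delta}\|_2=1$. For the second, apply (6) to each nonzero component $u_l$ of $u$, after normalization. The measure $\nu$ does not depend on $\omega$, so Tonelli's theorem gives

$$\mathbb E\|k^l_\omega*u_l\|_\infty^2\le c_\varepsilon r^{1+\varepsilon}K^2\|u_l\|_2^2 .$$

We conclude with Minkowski's inequality and $\sum_l\|u_l\|_2\le\sqrt m\|u\|_2$. □

**Corollary 8** *Assume (A.1), $T=\infty$, $f(z,\omega)=|z|^2$ and $J(0)<\infty$. Then $J$ is finite for every square integrable control if and only if $K<\infty$. In that case,*

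$$|J(u)^{1/2}-J(v)^{1/2}|\le(c_\varepsilon mr^{1+\varepsilon})^{1/2}K\,\|u-v\|_2 ,$$

*and the same inequality holds on every finite horizon.*

*Proof* If $K<\infty$, the assertions follow from Theorem 7 and the triangle inequality. Conversely, suppose that $J$ is finite on $L^2$. Then the seminorm $u\mapsto(\mathbb E\|k_\omega*u\|^2_\infty)^{1/2}$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded, so $K\le\Gamma<\infty$. □

*Remark 9* Since (6) holds for each kernel separately, Theorem 7 remains true if the expectation is replaced by a supremum of expectations over a family of laws. This covers the conditional value at risk and distributionally robust criteria. Theorem 7 also applies to design. Among linear time-invariant controllers giving closed loops of order at most $r$, a minimizer of $K$ minimizes $\Gamma^2$ within the factor $c_\varepsilon mr^{1+\varepsilon}$.

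## 4 Domination by Damped Sinusoids

### 4.1 Peak Responses

Write $\zeta=i\xi-\delta$ and $E_\zeta(t)=e^{\zeta t}$ for $t\ge0$. For a kernel $k$ it is convenient to use the normalization

$$p(\xi,\delta)=\delta\|k*E_\zeta\|_\infty=(\delta/2)^{1/2}\,\Pi_k(\xi,\delta).$$

Note that $p\le\|k\|_\infty$, and that $p>0$ if $k\ne0$.

**Lemma 10** *The function $\Pi_k$ is either identically infinite, or finite and continuous. In the second case,*

$$p(\xi',\delta')\le\big(1+|\xi-\xi'|/\delta\big)\,p(\xi,\delta)\qquad\text{if }\delta'\le\delta, \tag{7}$$

$$p(\xi',\delta')\le5\,p(\xi,\delta)\qquad\text{if }\delta'\le2\delta\text{ and }|\xi-\xi'|\le\delta, \tag{8}$$

$$|G(w)|\le\frac{\delta+|w-i\xi|}{\delta\operatorname{Re}w}\,p(\xi,\delta)\qquad\text{if }\operatorname{Re}w>0 . \tag{9}$$

*Moreover, for $\eta>0$ the kernel $k_\eta(t)=e^{-\eta t}k(t)$ is then stable, and $\Pi_{k_\eta}\le2\Pi_k$.*

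*Proof* The identity $E_{\zeta'}=E_\zeta+(\zeta'-\zeta)E_\zeta*E_{\zeta'}$ gives

$$p(\xi',\delta')\le\frac{\delta'+|\zeta-\zeta'|}{\delta}\,p(\xi,\delta).$$

This implies the first assertion and (7). It also gives $p(\xi,2\delta)\le3p(\xi,\delta)$, and (8) follows.

The function $h=k*E_\zeta$ is bounded by $p(\xi,\delta)/\delta$, and its Laplace transform is $G(w)/(w-\zeta)$. This proves (9). In particular $G$ has no poles with positive real part, so $k_\eta$ is stable.

Finally, put $h_\eta(t)=e^{-\eta t}h(t)$. The same identity gives $k_\eta*E_\zeta=h_\eta+\eta\,h_\eta*E_\zeta$, and both terms are bounded by $\|h\|_\infty$. □

Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let $\chi(t)=\varphi(t)-\varphi(2t)$. Then $\chi\ge0$ is supported in $[1/2,2]$, and the sum of $\chi(\delta t)$ over all scales is $1$ for $t>0$. Set

$$[h]_{\xi,\delta}=\delta\int\chi(\delta t)h(t)e^{-i\xi t}dt . \tag{10}$$

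**Lemma 11** *Let $k$ be a stable scalar kernel and $\delta'\le2\delta$. If the points $\eta_j\in[\xi-\delta,\xi+\delta]$ are $\delta'$-separated, then $\sum_j|[k]_{\eta_j,\delta'}|^2\lesssim p(\xi,\delta)^2$.*

*Proof* With $h=k*E_\zeta$ we have $k=h'-\zeta h$. Integration by parts gives

$$[k]_{\eta,\delta'}=(i\eta-\zeta)\,\delta'\!\int\chi(\delta't)h(t)e^{-i\eta t}dt-\delta'^2\!\int\chi'(\delta't)h(t)e^{-i\eta t}dt .$$

Both $|i\eta_j-\zeta|$ and $\delta'$ are at most $2\delta$, and $|h|\le p(\xi,\delta)/\delta$. It remains to apply Lemma 4 to each integral. □

For $\operatorname{Re}\lambda<0$, define

$$\kappa_\lambda(\xi,\delta)=\frac{\delta\,|\operatorname{Re}\lambda|}{|i\xi+\delta-\lambda|^2}\le\frac14 .$$

**Lemma 12** *(i) For $\eta>0$, the number of tiles with $\kappa_\lambda\ge\eta$ is $\lesssim1/\eta$.*

*(ii) If $k$ is a stable kernel of order $r$, then $\Pi_k\in C_0(\mathbb H)$ and $\sum_{\rm tiles}\Pi_k^{16}\lesssim r^{16}\|k\|_2^{16}$.*

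*Proof* (i) Let $d=|\operatorname{Re}\lambda|$. If $\kappa_\lambda\ge\eta$, then $\eta d\le\delta\le d/\eta$ and $|\xi-\operatorname{Im}\lambda|\le(\delta d/\eta)^{1/2}$. At the scale $\delta$ this leaves at most $3(d/(\delta\eta))^{1/2}$ tiles. The sum over the scales $\delta\ge\eta d$ is $\lesssim1/\eta$.

(ii) Let $\psi_\lambda(s)=|\operatorname{Re}\lambda|/(\pi|is-\lambda|^2)$, a probability density on $\mathbb R$. If $\lambda_j$ are the poles of $k$, each component of $G$ is a combination of the Takenaka–Malmquist functions

$$\frac{(2|\operatorname{Re}\lambda_j|)^{1/2}}{w-\lambda_j}\prod_{l<j}\frac{w+\bar\lambda_l}{w-\lambda_l}.$$

These are the Laplace transforms of an orthonormal system [19]. Hence $|G(is)|\le\|k\|_2\sum_j(2\pi\psi_{\lambda_j}(s))^{1/2}$, and Fourier inversion gives

$$\Pi_k(\xi,\delta)\le\|k\|_2\sum_j\int(\psi_\zeta\psi_{\lambda_j})^{1/2}.$$

We claim that $\int(\psi_\zeta\psi_\lambda)^{1/2}\lesssim\kappa_\lambda^{1/8}$. Both sides are symmetric in $\zeta$ and $\lambda$, so we may assume that $\delta\le|\operatorname{Re}\lambda|$. Then $D=|i\xi+\delta-\lambda|$ is at most $2|i\xi-\lambda|$.

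On $W=\{s:|s-\xi|\le(\delta D)^{1/2}/4\}$ we have $\psi_\lambda\lesssim1/D$. Thus both $\int_W\psi_\lambda$ and $\int_{\mathbb R\setminus W}\psi_\zeta$ are $\lesssim(\delta/D)^{1/2}\le\kappa_\lambda^{1/4}$. The Cauchy–Schwarz inequality on $W$ and on its complement proves the claim.

Since $\kappa_\lambda\in C_0(\mathbb H)$, and $\sum_{\rm tiles}\kappa_\lambda^2\lesssim1$ by (i), both assertions follow. □

### 4.2 A Packing Lemma

Consider a countable family $(\xi_a,I_a,\mu_a)_{a\in\mathcal A}$ of real frequencies, nondegenerate compact intervals and positive weights. For $(\xi,\delta)\in\mathbb H$, put

$$\mathcal A(\xi,\delta)=\{a\in\mathcal A:\ |\xi_a-\xi|\le\delta,\ |I_a|\ge1/\delta\}.$$

**Lemma 13** *Let $L\ge1$ be an integer. Suppose that for all $(\xi,\delta)\in\mathbb H$ and $t\in\mathbb R$,*

$$\sum_{a\in\mathcal A(\xi,\delta),\ t\in I_a}\mu_a\le\delta,\qquad\sum_{a\in\mathcal A(\xi,\delta)}\mu_a\le L\delta . \tag{11}$$

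*Then $\sum_a\mu_a\operatorname{osc}_u(\xi_a,I_a)^2\lesssim_\varepsilon L^\varepsilon\|u\|_2^2$ for all $u\in L^2(\mathbb R)$ and $\varepsilon>0$.*

*Proof* We may assume that $\mathcal A$ is finite. Let $W_a=\{\xi:|\xi-\xi_a|\le1/|I_a|\}$. We construct sets $X_a\subset W_a$ of measure $\mu_a/3$ with two properties:

- if $a\ne a'$ and $I_a\cap I_{a'}\neq\emptyset$, then $X_a\cap X_{a'}=\emptyset$;
- no point belongs to more than $L$ of the sets.

Treat the indices in order of decreasing $|I_a|$. When $a$ is reached, put $\delta=|W_a|=2/|I_a|$. The set $\mathcal A(\xi_a,\delta)$ contains $a$ and every earlier $a'$ for which $W_{a'}$ meets $W_a$.

If an earlier interval $I_{a'}$ meets $I_a$, it contains an endpoint of $I_a$. By the first inequality in (11), the corresponding sets $X_{a'}$ cover a part of $W_a$ of measure at most $(2\delta-\mu_a)/3$. By the second inequality, the points of $W_a$ already covered $L$ times have measure at most $\delta/3$. A set of measure at least $\mu_a/3$ remains, and we choose $X_a$ inside it.

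For each $\xi$, the intervals $I_a$ with $\xi\in X_a$ are disjoint, and there are at most $L$ of them. The observation after (2) and Hölder's inequality give

$$\sum_a\mu_a\operatorname{osc}_u(\xi_a,I_a)^2\le12\int\sum_{a:\,\xi\in X_a}\operatorname{osc}_u(\xi,I_a)^2d\xi\le12L^{1-2/q}\|V_q\|_2^2 .$$

Apply Theorem 3 with $q$ close to $2$. □

### 4.3 Decomposition of an Impulse Response

We need to estimate a transfer function in the half-plane that contains its poles. The next lemma is a form of the Bernstein–Walsh argument [19].

**Lemma 14** *Let $G$ be the Laplace transform of a stable scalar kernel of order $r$, with poles $\lambda_j$. Suppose that for some $(\xi,\delta)\in\mathbb H$ and $D>0$,*

$$|G(w)|\le D(\delta+|w-i\xi|)\qquad\text{whenever }\operatorname{Re}w\ge\delta/r. \tag{12}$$

*Then, at every $w$ that is not a pole,*

$$|G(w)|\le4D(\delta+|w-i\xi|)\exp\Big(2(\delta+|w-i\xi|)\sum_j\frac{\delta/r+|\operatorname{Re}\lambda_j|}{|w-\lambda_j|^2}\Big).$$

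*Proof* Let $\gamma=\delta/r$ and $\lambda_j^*=2\gamma-\bar\lambda_j$. The function

$$\frac{G(w)}{w-i\xi-2\delta}\prod_j\frac{w-\lambda_j}{w-\lambda_j^*}$$

is analytic for $\operatorname{Re}w\le\gamma$ and vanishes at infinity. On the line $\operatorname{Re}w=\gamma$, the product has modulus one and $|w-i\xi-2\delta|\ge\max(\delta,|w-i\xi|)$. By the maximum principle, the function is bounded by $2D$ in the half-plane. Finally,

$$\Big|\frac{w-\lambda_j^*}{w-\lambda_j}\Big|^2=1+\frac{4(\gamma-\operatorname{Re}w)(\gamma+|\operatorname{Re}\lambda_j|)}{|w-\lambda_j|^2},$$

and $\gamma-\operatorname{Re}w\le\delta+|w-i\xi|$. The result follows from $1+x\le e^x$. □

**Proposition 15** *Let $0<\varepsilon<1$, and let $k\ne0$ be a stable scalar kernel of order $r\ge2$. There are a countable family $(\xi_a,I_a,\mu_a)_{a\in\mathcal A}$ with $I_a\subset[0,\infty)$ and functions $g_a\in C^1(I_a)$ with the following properties. The numbers $\beta_a=\|g_a\|_{I_a}$ are summable,*

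$$k(t)=\sum_a\mathbf 1_{I_a}(t)\,g_a(t)\,e^{i\xi_at}\quad(t>0), \tag{13}$$

$$\sum_a\beta_a^2/\mu_a\lesssim_\varepsilon r^{1+\varepsilon}, \tag{14}$$

*and for all $(\xi,\delta)\in\mathbb H$ and $t\in\mathbb R$,*

$$\sum_{a\in\mathcal A(\xi,\delta),\ t\in I_a}\mu_a\lesssim_\varepsilon p(\xi,\delta)^2,\qquad\sum_{a\in\mathcal A(\xi,\delta)}\mu_a\lesssim_\varepsilon r^2p(\xi,\delta)^2 . \tag{15}$$

*Proof* A tight, isolated group of poles near the imaginary axis acts as one undamped tone over a range of scales, which may be arbitrarily long. We use one term for each such group, and expand the rest of $k$ in a Fourier series at each scale. Put $\Lambda=(2r)^6$.

*Step 1: frozen sets.* For a nonempty set $S$ of poles, let $\operatorname{size}(S)=\operatorname{diam}(S\cup i\operatorname{Im}S)>0$. Let $\operatorname{gap}(S)$ be the distance from $S$ to the other poles, which is infinite if there are none. We call $S$ *frozen* at the scale $\delta$ if

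$$\Lambda\operatorname{size}(S)\le\delta\le\operatorname{gap}(S)/\Lambda .$$

A set that is frozen at some scale has $\operatorname{diam}S<\operatorname{gap}(S)$. Two such sets are therefore nested or disjoint, so there are at most $2r$ of them. For each one, fix $x_S\in\operatorname{Im}S$. Distinct sets frozen at the same scale $\delta$ are disjoint and satisfy $|x_S-x_{S'}|\ge\Lambda\delta/2$.

Let $S$ be frozen at $\delta$, and put

$$\sigma=2r\operatorname{size}(S)\le\delta/(2r)^5,\qquad p_S=p(x_S,\sigma).$$

By (7), $p_S\le(1+|x_S-\xi|/\delta)\,p(\xi,\delta)$ for every $\xi$. By (9), condition (12) holds at $(x_S,\sigma)$ with $D=rp_S/\sigma^2$.

On the circle $|w-ix_S|=\sigma$, every term of the sum in Lemma 14 is at most $8/(r\sigma)$. For $\lambda_j\in S$, this holds because $|\operatorname{Re}\lambda_j|\le\sigma/r$ and $|w-\lambda_j|\ge\sigma/2$. For any other pole, $d=|\lambda_j-ix_S|$ is at least $r\sigma$, and the term is at most $2d/(d/2)^2$. Consequently $|G|\lesssim rp_S/\sigma$ on this circle.

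Let $G_S$ be the sum of the principal parts of $G$ at the points of $S$. Write the corresponding kernel as $k_S(t)=h_S(t)e^{ix_St}$. Integrating over the circle,

$$k_S(t)=\frac1{2\pi i}\oint G(v)e^{vt}dv,\qquad G_S(w)=\frac1{2\pi i}\oint\frac{G(v)}{w-v}\,dv$$

for $w$ outside the circle. Therefore

$$|h_S^{(l)}(t)|\lesssim rp_S\sigma^l\quad(0\le t\le2/\delta,\ l\ge0),\qquad|G_S(w)|\lesssim\frac{rp_S}{|w-ix_S|}\quad(|w-ix_S|\ge2\sigma). \tag{16}$$

In particular,

$$\int_0^{2/\delta}|h_S'|\lesssim r^{-4}p_S . \tag{17}$$

Two integrations by parts in (10) give $|[k_S]_{\xi,\delta}|\lesssim rp_S(1+|x_S-\xi|/\delta)^{-2}$. Hence

$$|[k_S]_{\xi,\delta}|\lesssim r^{-5}p(\xi,\delta)\qquad\text{if }|\xi-x_S|\ge\Lambda\delta/2 . \tag{18}$$

*Step 2: the remaining poles.* A pole is *active* at the scale $\delta$ if it belongs to no set frozen at $\delta$. Let $k^\delta=k-\sum_Sk_S$, where $S$ runs over the sets frozen at $\delta$. Its transform $G^\delta$ has only active poles.

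If $\operatorname{Re}w\ge\delta/r$, then $|w-ix_S|\ge\delta/r\ge2\sigma$. Since $|x_S-\xi|\le|w-ix_S|+|w-i\xi|$, estimate (16) gives

$$|G_S(w)|\lesssim r^2p(\xi,\delta)\,\delta^{-2}(\delta+|w-i\xi|).$$

We sum over at most $r$ sets and use (9) for $G$. For every real $\xi$ we obtain

$$|G^\delta(w)|\lesssim r^3p(\xi,\delta)\,\delta^{-2}(\delta+|w-i\xi|)\qquad(\operatorname{Re}w\ge\delta/r). \tag{19}$$

With $\lambda_j$ running over the active poles, define

$$R(\xi,\delta)=\min\Big\{\min_j\frac{|\lambda_j-i\xi|}{\delta},\ \Big(\sum_j\kappa_{\lambda_j}(\xi,\delta)\Big)^{-1}\Big\}.$$

If there are no active poles, then $R=\infty$ and $k^\delta=0$. We claim that for every integer $N\ge1$,

$$|[k^\delta]_{\xi,\delta}|\lesssim_N r^3R(\xi,\delta)^{-N}p(\xi,\delta)\qquad\text{if }R(\xi,\delta)\ge8 . \tag{20}$$

Abbreviate $R=R(\xi,\delta)<\infty$ and $p=p(\xi,\delta)$. On the disc $|w-i\xi|\le R\delta/2$, every active pole satisfies $|w-\lambda_j|\ge\frac12|i\xi-\lambda_j|\ge\frac14|i\xi+\delta-\lambda_j|$. The sum in Lemma 14 is thus at most $4/(R^2\delta)+16/(R\delta)$. By (19), $|G^\delta|\lesssim r^3Rp/\delta$ on the disc.

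It follows that $\Phi(s)=\delta G^\delta(i\xi+\delta(1+is))$ is analytic and $\lesssim r^3Rp$ in modulus for complex $|s|\le R/4$. For real $s$, (19) gives $|\Phi(s)|\lesssim r^3p(1+|s|)$. If $\Phi_N$ is the Taylor polynomial of degree $N$ at $0$, then

$$|\Phi(s)-\Phi_N(s)|\lesssim_N r^3Rp\,(|s|/R)^{N+1}\qquad(s\in\mathbb R).$$

For $|s|\le R/8$ this follows from Cauchy's estimates. For $|s|>R/8$ one bounds $\Phi$ and $\Phi_N$ separately.

By Parseval's identity,

$$[k^\delta]_{\xi,\delta}=\int\Phi(s)\Psi(s)\,ds,\qquad\Psi(s)=\frac1{2\pi}\int\chi(t)e^{(1+is)t}dt .$$

The function $\Psi$ is a Schwartz function, and all its moments vanish because $\chi$ vanishes near $0$. We may therefore replace $\Phi$ by $\Phi-\Phi_N$, which proves (20).

Suppose next that $|\xi-x_S|\le\Lambda\delta/2$ for a set $S$ frozen at $\delta$. Then every active pole has $|\lambda_j-i\xi|\ge\Lambda\delta/4$ and $\kappa_{\lambda_j}\le4/\Lambda$. In this situation,

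$$R(\xi,\delta)\ge\Lambda/(4r)=16r^5 . \tag{21}$$

*Step 3: counting tiles.* We show that for $X\ge1$,

$$\#\{\text{tiles with }R(\xi,\delta)\le X\}\lesssim rX\log(rX). \tag{22}$$

First consider the tiles with $\sum_j\kappa_{\lambda_j}\ge1/X$. At such a tile, the terms that are at least $1/(2rX)$ add up to at least $1/(2X)$. By Lemma 12(i), the sum of these terms over all tiles and all poles is $\lesssim r\log(rX)$. So these tiles satisfy the bound in (22).

Every other tile in (22) has an active pole $\lambda$ with $|\lambda-i\xi|\le X\delta$. If $|\operatorname{Re}\lambda|>\delta/(4\Lambda)$, then a given $\lambda$ allows $\lesssim\log(rX)$ scales and $\lesssim X$ tiles at each scale.

Suppose instead that $|\operatorname{Re}\lambda|\le\delta/(4\Lambda)$. Fix once and for all a Euclidean minimum spanning tree on the set of poles. Let $S$ consist of the poles joined to $\lambda$ by a path of tree edges of length at most $\delta/(4r\Lambda)$. Then $S\cup i\operatorname{Im}S$ lies within $\delta/(2\Lambda)$ of $i\operatorname{Im}\lambda$, so $\operatorname{size}(S)\le\delta/\Lambda$. Since $\lambda$ is active, $\operatorname{gap}(S)<\Lambda\delta$.

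By minimality, the tree contains an edge of length $\operatorname{gap}(S)$ that leaves $S$. Its length lies between $\delta/(4r\Lambda)$ and $\Lambda\delta$, and one of its endpoints is within $(X+1)\delta$ of $i\xi$. Each of the fewer than $r$ edges accounts in this way for $\lesssim X\log r$ tiles. This proves (22).

*Step 4: the terms.* For $t>0$ we have

$$k(t)=\sum_Sk_S(t)\sum_{\delta:\ S\text{ frozen at }\delta}\chi(\delta t)+\sum_\delta\chi(\delta t)k^\delta(t).$$

Suppose that $S$ is frozen exactly at the scales from $\delta_1$ to $\delta_2\le\infty$. It gives one term of (13), with

$$\xi_a=x_S,\qquad I_a=[1/(2\delta_2),\,2/\delta_1],\qquad g_a(t)=h_S(t)\big(\varphi(\delta_1t)-\varphi(2\delta_2t)\big).$$

The function $\varphi(2\delta_2t)$ is omitted if $\delta_2=\infty$, which happens only when $S$ contains all the poles. The *scales of this term* are those at which $S$ is frozen.

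Next, expand $\chi(\delta t)k^\delta(t)$ in a Fourier series on $[0,2\pi/\delta]$. Each tile $(\xi,\delta)$ gives one term, whose only scale is $\delta$, with

$$\xi_a=\xi,\qquad I_a=[1/(2\delta),\,2/\delta],\qquad g_a\equiv[k^\delta]_{\xi,\delta}/(2\pi).$$

We discard the terms that vanish. This proves (13).

Let $R_0=8r^{\varepsilon/2}$. Call a term *principal* if it comes from a frozen set or from a tile with $R\le R_0$, and *minor* otherwise. By (22), there are $\lesssim_\varepsilon r^{1+\varepsilon}$ principal terms. By (21), a principal tile of scale $\delta$ is at distance at least $\Lambda\delta/2$ from every $x_S$ with $S$ frozen at $\delta$. In particular, the principal terms that have a given scale $\delta$ have $\delta$-separated frequencies.

For every principal term $a$ and each of its scales $\delta$,

$$\beta_a\lesssim|[k]_{\xi_a,\delta}|+r^{-2}p(\xi_a,\delta). \tag{23}$$

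For a tile, this follows from (18). For a frozen set, (17) at the scale $\delta_1$ gives

$$\beta_a\lesssim|h_S(0)|+r^{-4}p_S,\qquad[k_S]_{x_S,\delta}=h_S(0)\int\chi+O(r^{-4}p_S).$$

Also $p_S\le p(x_S,\delta)$. By (18), (21) and (20) with $N=1$, we have $|[k-k_S]_{x_S,\delta}|\lesssim r^{-2}p(x_S,\delta)$. These estimates give (23).

Let $\delta_a$ be the smallest scale of a term $a$. For a minor term, put $\theta_a=\beta_a/p(\xi_a,\delta_a)$. Group the minor terms according to $2^jR_0<R\le2^{j+1}R_0$, and use (20) and (22) with $N\ge2+10/\varepsilon$. This yields

$$\sum_{a\text{ minor}}\theta_a\lesssim_N r^5R_0^{2-N}\le1 . \tag{24}$$

Since $p$ is bounded, the $\beta_a$ are summable.

*Step 5: the weights.* Set $\mu_a=\beta_a^2$ for principal terms, and $\mu_a=\theta_a\,p(\xi_a,\delta_a)^2$ for minor terms. Then $\beta_a^2/\mu_a$ equals $1$ or $\theta_a$, respectively, and (14) follows.

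Fix $(\xi,\delta)\in\mathbb H$ and write $p=p(\xi,\delta)$. If $a\in\mathcal A(\xi,\delta)$, then $\delta_a\le2/|I_a|\le2\delta$, so $p(\xi_a,\delta_a)\le5p$ by (8). By (24), the minor terms contribute $\lesssim_\varepsilon p^2$ to both sums in (15). By (23) at the scale $\delta_a$ and Lemma 11, each principal $a\in\mathcal A(\xi,\delta)$ has $\mu_a\lesssim p^2$. This proves the second inequality in (15).

It remains to sum over the principal $a\in\mathcal A(\xi,\delta)$ with $t\in I_a$. If $t\le0$, there is at most one. If $t>0$, each of them has a scale $\delta'\in[1/(2t),2/t]$, and there are at most three such scales. Fix one of these scales. The corresponding frequencies are $\delta'$-separated and lie in $[\xi-\delta,\xi+\delta]$.

If $\delta'>2\delta$, there is again at most one term. If $\delta'\le2\delta$, then (23), (8) and Lemma 11 give

$$\sum\mu_a\lesssim_\varepsilon\sum|[k]_{\xi_a,\delta'}|^2+r^{1+\varepsilon}r^{-4}p^2\lesssim p^2 .$$

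This completes the proof. □

### 4.4 Proof of Theorem 6

We may assume that $r\ge2$ and $\varepsilon<1$. We first show that every finite family of stable kernels $k_i$ of order $r$ satisfies

$$\sum_i\|k_i*u\|_\infty^2\lesssim_\varepsilon r^{1+\varepsilon}\,\|u\|_2^2\ \sup_{\mathbb H}\sum_i\Pi_{k_i}^2 . \tag{25}$$

Denote the supremum by $Z$, and choose any times $t_i\ge0$. It is enough to bound $\sum_i|k_i*u(t_i)|^2$. Projecting $k_i$ on the direction of $k_i*u(t_i)$ does not increase $\Pi_{k_i}$. We may therefore assume that each $k_i$ is scalar and nonzero.

Apply Proposition 15 to $k_i$, with index set $\mathcal A_i$. The series (13) converges uniformly, so (2), (14) and the Cauchy–Schwarz inequality give

$$|k_i*u(t_i)|^2\le\Big(\sum_{a\in\mathcal A_i}\beta_a\operatorname{osc}_u(\xi_a,t_i-I_a)\Big)^2\lesssim_\varepsilon r^{1+\varepsilon}\sum_{a\in\mathcal A_i}\mu_a\operatorname{osc}_u(\xi_a,t_i-I_a)^2 .$$

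The normalized responses $p_i$ of the kernels satisfy $\sum_ip_i(\xi,\delta)^2\le\delta Z/2$. Consider the disjoint union of the families $(\xi_a,t_i-I_a,\mu_a)$, and divide the weights by $Z$ times a large constant depending on $\varepsilon$. By (15), the resulting family satisfies (11) with $L=r^2$. Lemma 13 gives (25) with $3\varepsilon$ in place of $\varepsilon$, which is enough.

Let $\gamma_r\lesssim_\varepsilon r^{1+\varepsilon}$ be the best constant in front of $\|u\|_2^2Z$ in (25), and fix $u$ with $\|u\|_2=1$. Consider all finite sums $\sum_i\Pi_{k_i}^2$, where the $k_i$ are stable of order $r$ and $\sum_i\|k_i*u\|_\infty^2=\gamma_r$. These sums belong to $C_0(\mathbb H)$ by Lemma 12. They form a nonempty convex set, since kernels can be multiplied by constants. By the definition of $\gamma_r$, this set does not meet the open convex set $\{F\in C_0(\mathbb H):\sup F<1\}$.

By the Hahn–Banach and Riesz theorems, a nonzero finite measure $\nu_r$ separates the two sets. We choose its sign so that it is bounded above on the open set. It is then positive, because that set contains all nonpositive functions. We normalize it to have mass one, so that its supremum over the open set is $1$. By homogeneity,

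$$\|k*u\|_\infty^2\le\gamma_r\int\Pi_k^2\,d\nu_r$$

for all stable kernels of order $r$.

Now set $\nu=\sum_{j\ge1}\nu_{2^j}/(j(j+1))$. Given $r$, choose $j$ with $r\le2^j\le2r$. The factor $j(j+1)$ is absorbed by a change of $\varepsilon$, so (6) holds for all stable kernels.

Finally, let $k$ be any kernel of order $r$. If $\Pi_k$ is infinite, there is nothing to prove. Otherwise apply (6) to the stable kernels $k_\eta$ of Lemma 10. We have $\Pi_{k_\eta}\le2\Pi_k$, and $k_\eta*u\to k*u$ pointwise as $\eta\downarrow0$. Thus (6) holds for $k$, with the constant multiplied by $4$. □

## 5 Sample Average Approximation

Let $\omega_1,\dots,\omega_M$ be independent with law $\mathbb P$. The sample average problem is

$$\min_{u\in\mathcal U}J_M(u),\qquad J_M(u)=\frac1M\sum_{i=1}^M\sup_{0\le t<T}f(z_u(t,\omega_i),\omega_i). \tag{$P_M$}$$

Its gain on the horizon $T$ is given by

$$\Gamma_{M,T}^2=\sup_{\|u\|_2\le1}\frac1M\sum_{i=1}^M\sup_{0\le t<T}|k_{\omega_i}*u(t)|^2 . \tag{26}$$

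Let $K_M$ be defined by (5), with the empirical law in place of $\mathbb P$.

An input can resonate with one of the sampled scenarios, so the required sample size depends on the energy of a single impulse response. We measure it by

$$H_T^2=\max_l\ \operatorname*{ess\,sup}_\omega\int_0^\infty e^{-2t/T}|k^l_\omega(t)|^2dt ,$$

with no discount if $T=\infty$.

**Theorem 16** *Assume (A.1), $K<\infty$ and $0<H_T<\infty$. Let $\alpha\in(0,1)$ and put*

$$\Delta=\frac{H_T^2}{M}\log\frac{2mrM}{\alpha}.$$

*With probability at least $1-\alpha$,*

$$\Gamma_{M,T}^2\lesssim_\varepsilon mr^{1+\varepsilon}(K^2+\Delta). \tag{27}$$

*If $T=\infty$, the same event can be chosen so that also $K_M^2\lesssim K^2+\Delta$ and $K^2\lesssim K_M^2+\Delta$.*

*Proof* The kernels $\tilde k^l_\omega(t)=e^{-t/T}k^l_\omega(t)$ are almost surely stable. Fix a channel $l$ and a tile, and let $Y=\Pi_{\tilde k^l_\omega}^2$ at that tile. Then $0\le Y\le H_T^2$, and $\mathbb EY\le4K^2$ by Lemma 10.

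For $x>0$, put $\tau=4e^2K^2+(8+x)H_T^2/M$. Chernoff's bound [9] for the sample mean $\bar Y$ gives

$$\operatorname{Prob}(\bar Y\ge\tau)\le\Big(\frac{e\,\mathbb EY}{\tau}\Big)^{M\tau/H_T^2}\le e^{-x}\Big(\frac{M\,\mathbb EY}{H_T^2}\Big)^8 .$$

By Jensen's inequality and Lemma 12(ii), the sum of these probabilities over all tiles and channels is $\lesssim e^{-x}mM^8r^{16}$. This is at most $\alpha/2$ when $x$ is a large absolute multiple of $\log(2mrM/\alpha)$.

For every $(\xi,\delta)\in\mathbb H$ there is a tile $(\xi',\delta')$ with $\delta\le\delta'<2\delta$ and $|\xi-\xi'|\le\delta'/2$. By (7), $\Pi_k(\xi,\delta)\le3\Pi_k(\xi',\delta')$ for every kernel. Hence, with probability at least $1-\alpha/2$,

$$\max_l\sup_{\mathbb H}\frac1M\sum_i\Pi_{\tilde k^l_{\omega_i}}^2\lesssim K^2+\Delta .$$

For $t<T$ we have $|k_\omega*u(t)|\le e\,|\tilde k_\omega*\tilde u(t)|$, where $\tilde u(t)=e^{-t/T}u(t)$. Theorem 7, applied to the empirical law of the discounted systems, now gives (27).

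If $T=\infty$, the last display is the upper bound for $K_M$. The bound for $K$ is trivial when $K^2\le16H_T^2\log(2/\alpha)/M$. Otherwise, choose a channel and a point of $\mathbb H$ at which $\mathbb EY\ge K^2/2$. The lower Chernoff bound gives

$$\operatorname{Prob}(\bar Y\le\mathbb EY/2)\le\exp\big(-M\,\mathbb EY/(8H_T^2)\big)\le\alpha/2 .$$

Outside this event, $K^2\le4K_M^2$. □

*Remark 17* Suppose that $T=\infty$ and that $\Delta$ is a small absolute multiple of $K^2$. Then, with probability at least $1-\alpha$, we have $K_M^2\lesssim\Gamma^2\lesssim_\varepsilon mr^{1+\varepsilon}K_M^2$. The sample size involves no separate bound on the frequencies or time constants.

A term of order $1/M$ in (27) is necessary. For scalar outputs, an input matched to the first scenario shows that $\Gamma_{M,T}^2\ge M^{-1}\int_0^T|k_{\omega_1}|^2$.

## 6 Algorithm

The method of [1, 6] linearizes $f$ inside the supremum and adds a quadratic term. We consider its continuous time form with unit steps. Under (A.2), define the convex model

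$$\hat J_M(u;v)=\frac1M\sum_{i=1}^M\sup_{0\le t<T}\Big\{f(z_u,\omega_i)+\langle\nabla f(z_u,\omega_i),z_v-z_u\rangle\Big\},$$

where $z_u$ and $z_v$ are evaluated at $(t,\omega_i)$. The convexity and smoothness of $f$ give

$$\hat J_M(u;v)\le J_M(v)\le\hat J_M(u;v)+\tfrac12L_f\,\Gamma_{M,T}^2\,\|v-u\|_2^2 . \tag{28}$$

The constant in (28) is exact for unconstrained controls when $f=|z|^2$, $y_0=0$ and $b=0$, as one sees by taking $u=0$. So the gain is the constant that determines the quadratic term.

**Algorithm 1**

Step 1: Choose $\rho>0$ and $u_0\in\mathcal U$, and set $j=0$.

Step 2: Let $u_{j+1}$ minimize $\hat J_M(u_j;v)+\frac\rho2\|v-u_j\|_2^2$ over $v\in\mathcal U$.

Step 3: Increase $j$ by one and return to Step 2.

**Theorem 18** *Assume (A.2) and the hypotheses of Theorem 16. Take $\rho=c'_\varepsilon L_fmr^{1+\varepsilon}(K^2+\Delta)$, where $L_f>0$ and $c'_\varepsilon$ is the constant in (27). With probability at least $1-\alpha$,*

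$$J_M(u_j)-J_M(v)\le\frac{\rho\,\|u_0-v\|_2^2}{2j}\qquad\text{for all }v\in\mathcal U,\ j\ge1 .$$

*Proof* On the event (27) we have $\rho\ge L_f\Gamma_{M,T}^2$. The rest is the usual argument for proximal gradient methods [2]. By (28) and the strong convexity of the function minimized in Step 2,

$$J_M(u_{j+1})\le\hat J_M(u_j;u_{j+1})+\tfrac\rho2\|u_{j+1}-u_j\|_2^2\le J_M(v)+\tfrac\rho2\|v-u_j\|_2^2-\tfrac\rho2\|v-u_{j+1}\|_2^2 .$$

Taking $v=u_j$ shows that $J_M(u_j)$ is nonincreasing. Summing over $j$ for a fixed $v$ gives the result. □

Once $\Delta\le K^2$, the parameter $\rho$ is bounded independently of $T$ and $M$.

## 7 Examples

Some examples below are complex. Separating real and imaginary parts gives real systems of twice the size.

### 7.1 Simple Systems and Sharpness

Let $k(t)=e^{\lambda t}$ with $\operatorname{Re}\lambda\le0$. Then

$$\frac{\delta}{|i\xi+\delta-\lambda|^2}\lesssim\Pi_k(\xi,\delta)^2\lesssim\frac{\delta}{|i\xi+\delta-\lambda|^2}. \tag{29}$$

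The lower bound is (9) at $w=i\xi+\delta$. The upper bound follows from $|E_\lambda*E_\zeta|\le\min(1/\delta,\,2/|\lambda-\zeta|)$ and $|i\xi+\delta-\lambda|\le|\lambda-\zeta|+2\delta$.

Consider now $k_\omega(t)=C(\omega)e^{\lambda(\omega)t}$ with $\operatorname{Re}\lambda(\omega)\le0$. By (29), $K$ is finite exactly when the image of $|C|^2\mathbb P$ under $\lambda$ is a Carleson measure. Theorem 7 is then a maximal form of Carleson's embedding theorem. When the image is Lebesgue measure on the imaginary axis, it is the Carleson–Hunt inequality in $L^2$. This is not a new proof of that inequality, since we used Theorem 3.

**Proposition 19** *For all $m$ and $r$ there is a deterministic stable system with $\Gamma^2\gtrsim mrK^2>0$.*

*Proof* Let $D=4r^2$, and use on every channel the kernel $k(t)=\sum_{j=1}^re^{(ijD-1)t}$. Then $\|k\|_2^2\ge r/2-r^2/D\ge r/4$. Inputs proportional to $\overline{k(t_0-t)}$ on all channels, with $t_0\to\infty$, give $\Gamma^2\ge m\|k\|_2^2$.

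For every $\xi$, all but at most one index $j$ satisfy $|\xi-jD|\ge D/2$. By (29) and the triangle inequality, $\Pi_k\lesssim1+r/\sqrt D\lesssim1$. □

The next example shows that the peak must stay inside the expectation.

**Proposition 20** *For every $\ell>0$ there is a random stable system with $r=2$ and $m=1$ such that $\Gamma\ge1/5$, while*

$$\sup_{\|u\|_2\le1}\ \sup_{t\ge0}\mathbb E|k_\omega*u(t)|^2\le\frac{\pi}{2\ell}.$$

*Proof* Let $k_\omega(t)=at\,e^{(i\eta-a)t}$, where $\eta$ is uniform on $[0,1]$, $\log a$ is uniform on $[-\ell,0]$, and the two are independent. Plancherel's theorem in $\eta$ gives

$$\mathbb E|k_\omega*u(t)|^2\le2\pi\int_0^t|u(t-s)|^2\,\mathbb E[a^2s^2e^{-2as}]\,ds\le\frac{2\pi}{4\ell}\|u\|_2^2 .$$

For the lower bound, take $u=\mathbf 1_{[0,1]}$ and evaluate at the time $1+1/a$. The output is the integral of $k_\omega$ over $[1/a,1+1/a]$. On this interval $|k_\omega|\ge2e^{-2}$, and the argument of $k_\omega$ varies by at most $1$. Thus the peak is at least $2e^{-2}\cos(1/2)>1/5$ in every scenario. □

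### 7.2 Harmonic Oscillator

The oscillator of [1, Section 7.2] has

$$A(\omega)=\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix},\qquad B=I,\qquad C=(1,\ 0),\qquad f(z,\omega)=z^2,$$

with $\omega$ uniform on $[0,1]$. Its kernel is $k_\omega(t)=(\cos\omega t,\,-\sin\omega t)$.

On the horizon $T$, the Grönwall constant of [1, Lemma 9] is $T^{1/2}e^T$, and the exact gain of each scenario is $T^{1/2}$. On the other hand, (29) gives

$$K^2\lesssim\sup_{\xi,\delta}\sum_\pm\int_0^1\frac{\delta\,d\omega}{\delta^2+(\xi\pm\omega)^2}\le2\pi .$$

By Corollary 8, $J^{1/2}$ is Lipschitz on $L^2$ with a constant that does not depend on $T$.

Since $H_T^2\le T/2$, Theorem 16 and Remark 17 show that, with probability at least $1-\alpha$,

$$\frac TM\le\Gamma_{M,T}^2\lesssim1+\frac TM\log\frac{2M}{\alpha}.$$

For fixed $\alpha$ and large $T$, a number of scenarios of order $T\log T$ therefore keeps the gain of the sample average problem bounded, and a number of order $T$ is necessary for this. With a sample of order $T\log T$, Algorithm 1 reaches accuracy $\eta$ for $(P_M)$ in $O(1+\|u_0-v\|_2^2/\eta)$ iterations, where $v$ is any minimizer. The implied constant does not depend on the horizon.
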